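\documentclass[aps,prb,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\Prob}{\operatorname{Prob}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Exact Hamiltonian dynamics of a lattice of Cauchy random matrices at large $N$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Random unitary circuits can be solved but do not conserve energy, while chaotic local Hamiltonians conserve energy but can rarely be solved.
We solve a time-independent Hamiltonian whose local terms are independent Cauchy random matrices, the Cayley transforms of Haar unitaries.
The local dimension $N$ is sent to infinity first; the finite lattice, the couplings and the time are arbitrary.
In every microcanonical ensemble, the energy correlator is given exactly by a lattice heat kernel.
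At infinite temperature, the out-of-time-ordered correlator (OTOC) of two random probes is exactly the tail distribution of a first-passage time.
We also compute the normalized OTOC of the local energy, defined by removing a cutoff, and the entanglement entropy of an evolving product state to order $\log N$.
A uniform chain with coupling $\gamma$ has diffusion constant $2\gamma$, butterfly velocity $4\gamma$ and entanglement velocity $\gamma$, and its energy OTOC has a $t^{-1/2}$ tail behind the front.
The results are rigorous, and rely on the unbounded Cauchy spectrum of the terms.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Take a finite lattice of $N$-level sites with a time-independent Hamiltonian
\begin{equation}
H=\sum_e h_e ,
\end{equation}
where each term $h_e$ is an independent random matrix acting on a few sites.
How does energy placed in one term reach the others?

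Bellitti, Morampudi and Laumann~\cite{BML} answered this question at large $N$ for two terms.
They proposed extending their analysis to a chain, in the hope of finding its energy diffusion constant explicitly.
The obstacle is that distant terms commute, so the planar resummation that solves two terms no longer closes.

In this paper we show that one ensemble can be solved on every lattice.
Let $U_e$ be independent Haar unitaries, each acting on a nonempty set of sites that we also call $e$.
For arbitrary couplings $\gamma_e>0$, set
\begin{equation}\label{eq:model}
h_e=-i\gamma_e\,\frac{1+U_e}{1-U_e},\qquad \Gamma=\sum_e\gamma_e .
\end{equation}
The matrix $h_e$ is Hermitian and belongs to the Cauchy, or Lorentzian, ensemble~\cite{Brouwer}.
Its eigenvectors are Haar random and its mean density of states is $\gamma_e/\pi(x^2+\gamma_e^2)$.

Call two distinct terms adjacent, $e\sim f$, if they share a site, and define
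\begin{equation}\label{eq:gen}
(\cL a)_e=2\sum_{f\sim e}(\gamma_e a_f-\gamma_f a_e),\qquad P_t=e^{t\cL}.
\end{equation}
Then $P_t(e,f)$ is the probability of going from $f$ to $e$ for a walker that jumps onto an adjacent term $g$ at rate $2\gamma_g$.
Our main result is that in any microcanonical ensemble $p$, at $N=\infty$,
\begin{equation}\label{eq:main}
\boxed{\;\avg{h_e(t)\,h_f}_p=\frac{\gamma_f}{\Gamma}\avg{H^2+\Gamma^2}_p\,P_t(e,f)-\gamma_e\gamma_f\qquad(t\ge0).\;}
\end{equation}
The discrete heat equation therefore holds at all times and distances, without weak coupling or coarse graining.
It also governs the mean energy out of equilibrium, after the energies of a set of commuting terms have been prescribed (Eq.~\eqref{eq:profile}).
For two terms, Eq.~\eqref{eq:main} has the form found in Ref.~\onlinecite{BML}: a non-relaxing part plus a multiple of $|\langle e^{iHt}\rangle|^2$.

The same method gives three more exact formulas.
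At infinite temperature, the OTOC of two Haar-random probes is given by first-passage percolation with exponential weights (Eq.~\eqref{eq:probe}).
The normalized OTOC of a local energy combines this percolation with the heat kernel (Eq.~\eqref{eq:eotoc}).
The mean entanglement entropy of an evolving product state, in units of $\log N$, is the mean minimal cut of a Poisson circuit (Eq.~\eqref{eq:ent}).
For the uniform nearest-neighbor chain these results give
\begin{equation}\label{eq:three}
D=2\gamma,\qquad v_B=4\gamma,\qquad v_E=\gamma .
\end{equation}

These pictures of operator and entanglement growth come from random circuits~\cite{NRVH,NVH,KRPS}.
So does the picture in which a diffusing charge emits ballistic operators and leaves a power-law tail in the OTOC~\cite{KVH,RPK}.
Here they are derived for a static Hamiltonian, with energy as the conserved quantity.
Among static models, coupled Sachdev--Ye--Kitaev dots have a well-developed theory of energy diffusion~\cite{GQS,BJMM}.
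For random matrix lattices, the large-$N$ moments were found in Refs.~\onlinecite{ML,CC}.
Pollock \emph{et al.}~\cite{P1,P2} mapped a chain with $h_e^2=1$ to hopping on a Coxeter group and studied it numerically, leaving diffusion open.
Chalker and Hahn~\cite{CH} derived a classical master equation for a Gaussian chain in the limit of weak coupling, and confirmed numerically that it is diffusive.
We know of no earlier closed-form solution for the dynamics of such a chain at fixed coupling.
We use a group representation like that of Ref.~\onlinecite{P2}, the analyticity behind Lloyd's model~\cite{Lloyd}, and the outgoing subspaces of Lax and Phillips~\cite{LP}.

The solution comes with two restrictions.
First, $N\to\infty$ is taken at fixed time and on a fixed lattice, before any other limit.
Second, the Cauchy tails are essential.
There are no Gibbs states at finite temperature, and $h_e$ has infinite variance at infinite temperature.
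Equation~\eqref{eq:main} needs no cutoff, but outside microcanonical ensembles we measure the energy through
\begin{equation}\label{eq:cut}
h_e^\Lambda=\frac{h_e}{1+h_e^2/\Lambda^2},\qquad\Lambda\to\infty .
\end{equation}
The Hamiltonian itself is never cut off.

Throughout, $t\geq0$, $V_t=e^{-iHt}$, $O(t)=V_t^\dagger OV_t$, and
\begin{equation}\label{eq:avg}
\avg{O}=\lim_{N\to\infty}\mathbb E\,\tr O,\qquad
\avg{O}_p=\frac{\avg{p(H)\,O}}{\avg{p(H)}} .
\end{equation}
Here $\tr$ is the normalized trace.
A microcanonical ensemble is any nonzero continuous weight $p\ge0$ with compact support.

Section~\ref{sec:exact} derives the heat equation.
Section~\ref{sec:out} computes the OTOCs, and Sec.~\ref{sec:ent} the entanglement.
Section~\ref{sec:late} extracts the late time behavior.
Two appendices contain the estimates at finite $N$.

\section{Exact Analysis}\label{sec:exact}

\subsection{Word representation of correlators}\label{sec:words}

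Let $G$ be the group generated by the symbols $U_e$, subject only to the rule that generators on disjoint sets of sites commute.
When we need further independent Haar unitaries as probes, we add them as generators under the same rule.
We use two known facts.

\emph{Normal form}~\cite{HM}.
A word in the letters $U_e^{\pm1}$ is reduced if swapping neighboring commuting letters can never bring a letter next to its inverse.
Two reduced words represent the same element of $G$ if and only if they differ by such swaps.
Each element therefore has a \emph{support}, the set of generators in its reduced words.
A letter is \emph{initial} (\emph{final}) if some reduced word for the element begins (ends) with it.

\emph{Large $N$}~\cite{ML,CC}.
For a fixed word $w$ in the Haar unitaries, $\mathbb E\tr w$ tends to $1$ if $w=1$ in $G$, and to $0$ otherwise.

The limit is thus described by the group von Neumann algebra $M$ of $G$, with its trace $\tau$.
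We write $(O,O')=\tau(O^\dagger O')$ and $\|O\|^2=(O,O)$.
The elements of $G$ form an orthonormal basis of $L^2(M)$.
The $h_e$ are unbounded operators affiliated with $M$.
Such operators form a $*$-algebra whose operations are continuous for convergence in measure~\cite{Nelson}.
Finite sums of self-adjoint ones are essentially self-adjoint, so Trotter's formula gives $\prod_e e^{-ih_et/n}$, raised to the power $n$, as a strong approximation of $V_t$~\cite{Chernoff}.
Appendix~\ref{app:limit} shows that the averages \eqref{eq:avg} used below exist and are computed by $\tau$.

Let $\cH\subset L^2(M)$ be the closed span of the \emph{positive} words, those without inverse letters, and let $\cH^\infty=\cH\cap M$.
Multiplication by $\cH^\infty$ on either side preserves $\cH$.
Two adjacent letters cannot both be initial, so
\begin{equation}\label{eq:orth}
U_e\cH\perp U_f\cH\qquad(e\sim f).
\end{equation}
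This orthogonality will turn into Fourier's law.

\subsection{Analytic Solution}

\subsubsection{Propagator}

For $\Lambda>0$ define the energy filter
\begin{equation}
k=\frac1{1+iH/\Lambda}=\Lambda\int_0^\infty dt\,e^{-\Lambda t}\,V_t .
\end{equation}
Replace each $U_e$ by $\zeta_eU_e$ with $|\zeta_e|<1$.
Then $ih_e$ becomes $\gamma_e(1+\zeta_eU_e)/(1-\zeta_eU_e)$, which has positive real part.
Hence $k(\zeta)$ is holomorphic in $\zeta$ and has operator norm at most $1$.
Its Taylor coefficient at $\prod_e\zeta_e^{n_e}$ is a combination of positive words with $n_e$ letters $U_e$.
As all $\zeta_e\uparrow1$, the resolvent identity gives $k(\zeta)\to k$ in measure, and therefore in $L^2$.
So $k\in\cH^\infty$.

Let $E_S$ be the conditional expectation that keeps only words with support contained in $S$.
On $k(\zeta)$ it sets $\zeta_f=0$ for $f\notin S$, which replaces $ih_f$ by $\gamma_f$.
Uniqueness of the Laplace transform now gives
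\begin{equation}\label{eq:lloyd}
V_t\in\cH^\infty,\qquad
E_SV_t=\exp\Big(-t\sum_{f\notin S}\gamma_f-it\sum_{f\in S}h_f\Big).
\end{equation}
In particular, $H$ has a Cauchy density of states of width $\Gamma$.
Also, $E_{\{e\}}p(H)$ is the convolution of $p$ with the Cauchy law of width $\Gamma-\gamma_e$, evaluated at $h_e$.

\subsubsection{Filtered energies}

It is convenient to shift the energies:
\begin{equation}
m_e=h_e+i\gamma_e=\frac{-2i\gamma_eU_e}{1-U_e},\qquad
x_e^K=\frac{m_e}{1+ih_e/K}=\frac{-2i\gamma_eK\,U_e}{(K+\gamma_e)-(K-\gamma_e)U_e},
\end{equation}
for $K>0$. Note that $x_e^K\in U_e\cH^\infty$.
The factor $|m_e|^2=h_e^2+\gamma_e^2$ cancels the denominator of the Cauchy density, so
\begin{equation}\label{eq:flat}
\tau\big(|m_e|^2F(h_e)\big)=\frac{\gamma_e}{\pi}\int F(x)\,dx,\qquad
\tau\big(|x_e^K|^2e^{ish_e}\big)=\gamma_eK\,e^{-K|s|}.
\end{equation}

We next compare $k$ with the local filter $k_e=(1+ih_e/\Lambda)^{-1}$.
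Put $\Delta=\Gamma-\gamma_e$ and $\tilde k=E_{\{e\}}k=\Lambda/(\Lambda+\Delta+ih_e)$.
Since $kk^\dagger=\operatorname{Re}k$,
\begin{equation}\label{eq:cond}
E_{\{e\}}\big[(k-k_e)(k-k_e)^\dagger\big]
=\operatorname{Re}\tilde k-|\tilde k|^2+|\tilde k-k_e|^2
\le\frac{\Delta(\Lambda+\Delta)}{(\Lambda+\Delta)^2+h_e^2}.
\end{equation}
By Eq.~\eqref{eq:flat} and monotone convergence,
\begin{equation}\label{eq:est}
\|h_e(k-k_e)\|^2\le\|m_e(k-k_e)\|^2\le\gamma_e\Gamma
\end{equation}
for every $\Lambda$.
The operators
\begin{equation}
y_e=m_ek,\qquad \hat h_e=k^\dagger h_ek
\end{equation}
therefore belong to $L^2$.
Moreover $y_e=\lim_{K\to\infty}x_e^Kk$ in $L^2$, so $y_e\in U_e\cH$.
Finally, $\hat h_e-h_e^\Lambda=k^\dagger h_e(k-k_e)+(k-k_e)^\dagger h_ek_e$, which gives
\begin{equation}\label{eq:close}
\|\hat h_e-h_e^\Lambda\|\le2\sqrt{\gamma_e\Gamma}.
\end{equation}

\subsubsection{Equation of motion}

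Expanding the definition of $m_e$ splits the energy current between two terms into two pieces:
\begin{equation}\label{eq:current}
i[h_f,h_e]=2(\gamma_eh_f-\gamma_fh_e)+i\big(m_f^\dagger m_e-m_e^\dagger m_f\big).
\end{equation}
The first is a gradient, and the second will act as noise.

Since $Hk$ is bounded and $h_ek\in L^2$, the function $\hat h_e(t)$ is differentiable in $L^2$.
Its derivative is the time evolution of $k^\dagger i[H,h_e]k$.
Only terms adjacent to $e$ contribute to the commutator, so
\begin{equation}
\frac{d}{dt}\hat h_e(t)=\big(\cL\hat h(t)\big)_e+i\sum_{f\sim e}\big(y_f^\dagger y_e-y_e^\dagger y_f\big)(t).
\end{equation}
We solve this linear equation in $L^1$.
With $d_{fg}(s)=P_s(e,f)-P_s(e,g)$, and a sum over ordered adjacent pairs,
\begin{equation}\label{eq:duhamel}
\hat h_e(t)=\sum_fP_t(e,f)\,\hat h_f+i\sum_{(f,g)}\int_0^tdu\;d_{fg}(t-u)\,(y_g^\dagger y_f)(u).
\end{equation}

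For $a,b\in\cH^\infty$, Eq.~\eqref{eq:orth} gives
$\tau\big(b^\dagger(y_g^\dagger y_f)(u)\,a\big)=(y_gV_ub,\,y_fV_ua)=0$.
The noise drops out, and we obtain
\begin{equation}\label{eq:heat}
\tau\Big(b^\dagger\Big[\hat h_e(t)-\sum_fP_t(e,f)\,\hat h_f\Big]a\Big)=0\qquad(a,b\in\cH^\infty).
\end{equation}

\subsection{Two--point correlation function}

We can now prove Eq.~\eqref{eq:main}.
Put $Z=y_e(t)-\sum_gP_t(e,g)\,y_g$.
Because $k^\dagger y_e=\hat h_e+i\gamma_ek^\dagger k$ and $\cL\gamma=0$, Eq.~\eqref{eq:heat} says that $Za\perp k\cH^\infty$.

The space $k\cH^\infty$ is dense in $\cH$.
Indeed, the filter $k'$ at scale $\Lambda'$ satisfies
$k'=k\,[\Lambda'/\Lambda+(1-\Lambda'/\Lambda)k']\in k\cH^\infty$, and $k'b\to b$ as $\Lambda'\to\infty$.
Hence $Za\perp\cH$ for all $a\in\cH^\infty$.
For $s\ge0$ this gives both $(Z,y_fV_s)=0$ and $(ZV_s,y_f)=0$.
So $\tau(Z^\dagger y_fe^{-isH})$ vanishes for every real $s$, and therefore $\tau(Z^\dagger y_f\,q(H))=0$ for every bounded Borel function $q$.
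Choosing $q(H)=p(H)/|k|^2$, we get
\begin{equation}\label{eq:gram}
\avg{m_e^\dagger(t)\,m_f}_p=\sum_gP_t(e,g)\avg{m_g^\dagger m_f}_p .
\end{equation}

It remains to compute the static correlator.
For any continuous compactly supported $p$, even a complex one,
\begin{equation}\label{eq:static}
\tau\big(p(H)\,m_g^\dagger m_f\big)
=\delta_{gf}\frac{\gamma_f}{\pi}\int p(x)\,dx
=\delta_{gf}\frac{\gamma_f}{\Gamma}\,\tau\big(p(H)(H^2+\Gamma^2)\big).
\end{equation}
To see this, replace $m$ by $x^K$ and let $K\to\infty$.
For $g=f$, apply $E_{\{f\}}$ to $p(H)$ and use Eq.~\eqref{eq:flat}; the convolution does not change $\int p$.
For $g\ne f$, every word in $x_g^{K\dagger}x_f^K$ has letters of both signs.
On the other hand $p(H)$ lies in the closed span of the $e^{-isH}$, which contain only positive words and their inverses.
The trace therefore vanishes.

Summing Eq.~\eqref{eq:static} over $g$ and replacing $p(x)$ by $p(x)/(x-i\Gamma)$ gives $\avg{h_f}_p=\gamma_f\avg{H}_p/\Gamma$.
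The terms linear in $h$ then cancel on the left of Eq.~\eqref{eq:gram}, which equals $\avg{h_e(t)h_f}_p+\gamma_e\gamma_f$.
Together with Eq.~\eqref{eq:static}, this proves Eq.~\eqref{eq:main}.

\subsection{Relaxation of an energy profile}

Let $I$ be a set of terms on pairwise disjoint sites, such as the even bonds of a chain.
Let the initial state $\rho\ge0$ be any continuous, compactly supported function of the commuting energies $(h_f)_{f\in I}$, with $\avg\rho=1$.
Then
\begin{equation}\label{eq:profile}
\boxed{\;\lim_{\Lambda\to\infty}\avg{\rho\,h_e^\Lambda(t)}=\sum_{f\in I}P_t(e,f)\avg{\rho\,h_f}.\;}
\end{equation}
The initial profile $\avg{\rho h_f}$ need not be small or smooth.

For the proof, note that every word with support in $I$ has the form $ab^\dagger$ with $a$ and $b$ positive.
By linearity and $L^2$ continuity, Eq.~\eqref{eq:heat} gives
$\tau(\rho\,\hat h_e(t))=\sum_fP_t(e,f)\,\tau(\rho\,\hat h_f)$.
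As $\Lambda\to\infty$, both $\hat h_f$ and $h_f^\Lambda$ tend to $h_f$ in measure.
Their difference is bounded in $L^2$ by Eq.~\eqref{eq:close}, so it tends to zero weakly.
We may therefore replace $\hat h$ by $h^\Lambda$ on both sides.
For $f\notin I$ we have $\tau(\rho h_f^\Lambda)=\tau(h_f^\Lambda)=0$, and for $f\in I$ the limit is $\tau(\rho h_f)$.

\subsection{Example: two terms}

For $H=h_1+h_2$ with $1\sim2$, we have $P_t(1,1)=(\gamma_1+\gamma_2e^{-2\Gamma t})/\Gamma$.
Equation~\eqref{eq:lloyd} gives $\avg{e^{iHt}}=e^{-\Gamma t}$, so Eq.~\eqref{eq:main} becomes
\begin{equation}
\avg{h_1(t)h_1}_p=\frac{\gamma_1^2}{\Gamma^2}\avg{H^2}_p
+\frac{\gamma_1\gamma_2}{\Gamma^2}\avg{H^2+\Gamma^2}_p\,\big|\avg{e^{iHt}}\big|^2 .
\end{equation}
The late time form of Ref.~\onlinecite{BML} is exact at all times, as it is there for Gaussian matrices at infinite temperature.

\section{The Outgoing Word Approach}\label{sec:out}

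\subsection{Growth of the support}

Call an element of $G$ \emph{outgoing} if, for every term $e$, the letter $U_e$ is not initial and the letter $U_e^{-1}$ is not final.
Probe letters are unrestricted.
Let $\mathcal O$ be the closed span of the outgoing words.
Let $Q_S$ be the projection onto words with support exactly $S$, and put $\mathcal O_S=Q_S\mathcal O$.

Consider one Trotter step, $\beta(O)=e^{i\delta h_e}Oe^{-i\delta h_e}$ with $\delta>0$.
We have
\begin{equation}\label{eq:inner}
e^{-i\delta h_e}=\exp\Big(-\delta\gamma_e\frac{1+U_e}{1-U_e}\Big)=\sum_{n\ge0}c_nU_e^n,\qquad c_0=e^{-\delta\gamma_e}.
\end{equation}
For an outgoing word $w$ with support $S$ there are two cases.

(i) No element of $S$ is adjacent to $e$.
Then $\beta(w)=w$.
Also $e\notin S$, since otherwise a letter $U_e^{\pm1}$ would be both initial and final.

(ii) Some element of $S$ is adjacent to $e$.
Then $\beta(w)=\sum_{m,n\ge0}\bar c_mc_n\,U_e^{-m}wU_e^n$, and each word in this sum is reduced as written.
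Indeed, the new letters cannot cancel against $w$ because $w$ is outgoing, and the adjacent letter keeps them from each other.
That letter also keeps each new block from the opposite end, so all these words are outgoing.
They have support $S\cup\{e\}$ unless $m=n=0$.

Thus $\beta$ preserves $\mathcal O$ and never removes a letter.
In case (ii) with $e\notin S$, it maps $\mathcal O_S\oplus\mathcal O_{S\cup\{e\}}$ isometrically into itself.
It preserves the second summand and multiplies the component in the first by $e^{-2\gamma_e\delta}$.
So exactly a fraction $1-e^{-4\gamma_e\delta}$ of the weight $\|Q_SO\|^2$ moves to $S\cup\{e\}$, and there is no interference.

Let $\Pi_t(S',S)$ be the transition probability of the Markov process in which a term $e$ joins the current set at rate $4\gamma_e$ once it is adjacent to that set.
Taking the Trotter limit and polarizing, we find that $\mathcal O$ is preserved by forward evolution and that
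\begin{equation}\label{eq:markov}
\big(Q_SO(t),O'(t)\big)=\sum_{S'}\Pi_t(S',S)\,(Q_{S'}O,O')\qquad(O,O'\in\mathcal O).
\end{equation}

Since exponential clocks have no memory, this process is first-passage percolation.
Give each term $e$ an independent exponential time of rate $4\gamma_e$.
For sets of sites $X$ and $Y$, let $T(X,Y)$ be the least total time of a path $e_1\sim\dots\sim e_n$ such that $e_1$ meets $X$ and $e_n$ meets $Y$.
Set $T=0$ if $X$ meets $Y$, and $T=\infty$ if there is no path.
Then $T(X,Y)$ has the law of the time at which a support that initially covers the sites $X$ first meets $Y$.

\subsection{OTOC of two probes}

Let $\eta$ be an independent Haar unitary on the sites $Y$, and let $w$ be a word without $\eta$.
If the support of $w$ avoids $Y$, then $\eta^{-1}w\eta=w$.
Otherwise $\eta^{-1}w\eta$ is reduced and contains $\eta$.
For any $O$ that does not involve $\eta$, it follows that
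\begin{equation}\label{eq:weight}
\tau(O^\dagger\eta^\dagger O\eta)=\sum_{S\text{ avoiding }Y}\|Q_SO\|^2 .
\end{equation}
Let $\xi$ be another independent Haar unitary, on sites $X$ disjoint from $Y$.
The one-letter word $\xi$ is outgoing, so Eq.~\eqref{eq:markov} gives
\begin{equation}\label{eq:probe}
\boxed{\;\avg{\xi^\dagger(t)\,\eta^\dagger\,\xi(t)\,\eta}=\Prob\,[\,T(X,Y)>t\,].\;}
\end{equation}

\subsection{OTOC of the energy}

The energy is partially conserved, and its OTOC is different.
Define
\begin{equation}
F_e(Y,t)=\lim_{\Lambda\to\infty}\frac{\avg{h_e^\Lambda(t)\,\eta^\dagger\,h_e^\Lambda(t)\,\eta}}{\avg{(h_e^\Lambda)^2}} .
\end{equation}
We prove that this limit exists and that
\begin{equation}\label{eq:eotoc}
\boxed{\;
\begin{aligned}
F_e(Y,t)={}&\sum_{f\cap Y=\emptyset}\frac{\gamma_f}{\gamma_e}P_t(e,f)^2\\
&+\sum_{(f,g)}\frac{2\gamma_f\gamma_g}{\gamma_e}\int_0^tds\,\big[P_s(e,f)-P_s(e,g)\big]^2\Prob\,[\,T(f\cup g,Y)>t-s\,].
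\end{aligned}\;}
\end{equation}
The second sum is again over ordered adjacent pairs.
The first line is the weight that remains in local energies.
The second is the weight emitted by their gradient at time $s$ that has not yet reached $Y$.

Direct integration gives
\begin{equation}\label{eq:norm}
\|h_e^\Lambda\|^2=\frac{\gamma_e\Lambda^3}{2(\Lambda+\gamma_e)^2}\sim\frac{\gamma_e\Lambda}{2}.
\end{equation}
We may therefore discard any part of $h_e^\Lambda(t)$ whose norm stays bounded as $\Lambda\to\infty$.

\subsubsection{Removing the filter from the noise}

Write $x_f=x_f^\Lambda$.
We first show that $y_g^\dagger y_f$ can be replaced by $x_g^\dagger x_f$ in Eq.~\eqref{eq:duhamel}.

Let $\mathcal K_g=\cH\ominus U_g\cH$, the span of the positive words in which $U_g$ is not initial.
For $\phi,\phi'\in\mathcal K_g$, $s\ge0$ and $K>0$, we claim that
\begin{equation}\label{eq:decor}
\big|\big(V_s\,x_g^{K\dagger}\phi',\,x_g^{K\dagger}\phi\big)\big|\le\gamma_gKe^{-Ks}\,\|\phi'\|\,\|\phi\| .
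\end{equation}
A positive word $v$ in $V_s$ contributes only if $w=U_g^mvU_g^{-m'}w'$ for some $m,m'\ge1$ and words $w,w'\in\mathcal K_g$.
If $v$ contained a letter adjacent to $g$, the leading $U_g$ could not cancel and would be initial in $w$.
So we may replace $V_s$ by $E_SV_s$, where $S$ consists of $g$ and the terms disjoint from it.
By Eq.~\eqref{eq:lloyd}, this is $e^{-ish_g}$ times a contraction that commutes with $U_g$ and preserves $\mathcal K_g$.
The spaces $U_g^n\mathcal K_g$, $n\in\mathbb Z$, are mutually orthogonal, so the inner product factorizes.
Equation~\eqref{eq:flat} then proves the claim.

For any continuous function $\phi(u)\in\mathcal K_g$, expanding the square and using Eq.~\eqref{eq:decor} gives
\begin{equation}\label{eq:smooth}
\Big\|\int_0^tdu\,V_u^\dagger\,x_g^{K\dagger}\phi(u)\Big\|^2\le2\gamma_g\int_0^tdu\,\|\phi(u)\|^2,
\end{equation}
uniformly in $K$.
The same bound holds with $y_g$ in place of $x_g^K$.
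To see this, multiply the integral on the left by the contraction $k^\dagger$, which commutes with $V_u^\dagger$, and let $K\to\infty$.
The integrals converge in $L^1$, and balls of $L^2$ are closed in $L^1$.

Now put $\phi_f=y_f-x_f=m_f(k-k_f)$.
It lies in $U_f\cH$, which is contained in $\mathcal K_g$ for $g\sim f$.
By Eq.~\eqref{eq:est}, its norm is bounded uniformly in $\Lambda$.
We have
\begin{equation}
y_g^\dagger y_f-x_g^\dagger x_f=y_g^\dagger\phi_f+(x_f^\dagger\phi_g)^\dagger .
\end{equation}
Apply the bound to the first term with $\phi(u)=d_{fg}(t-u)\,\phi_fV_u$, and in the same way to the adjoint of the second.
With Eqs.~\eqref{eq:close} and \eqref{eq:duhamel}, this yields
\begin{equation}\label{eq:split}
h_e^\Lambda(t)=\sum_fP_t(e,f)\,h_f^\Lambda+J+O(1),\qquad
J=i\sum_{(f,g)}\int_0^tdu\;d_{fg}(t-u)\,n_{fg}(u),
\end{equation}
where $n_{fg}=x_g^\dagger x_f$ and the error is measured in $L^2$.

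\subsubsection{Weight of the noise}

The operator $n_{fg}$ is a combination of the words $U_g^{-m}U_f^n$ with $m,n\ge1$.
These are outgoing and have support $\{f,g\}$.
Letters are never removed, so a word that gains any letter other than $U_g^{-1}$ or $U_f$ can never again overlap any $n_{f'g'}$.
Keeping only the remaining words in each Trotter step leaves
$e^{-\kappa u}e^{iuh_g}n_{fg}e^{-iuh_f}$.
Here $\kappa$ is $\gamma_f+\gamma_g$ plus twice the sum of the couplings of the other terms adjacent to $f$ or $g$.
By Eq.~\eqref{eq:flat},
\begin{equation}
\big(n_{f'g'},n_{fg}(u)\big)=\delta_{ff'}\delta_{gg'}\,\gamma_f\gamma_g\Lambda^2e^{-(2\Lambda+\kappa)u}\qquad(u\ge0).
\end{equation}
For $0\le u\le u'$, Eq.~\eqref{eq:markov} now gives
\begin{equation}
\big(Q_Sn_{f'g'}(u),n_{fg}(u')\big)
=\delta_{ff'}\delta_{gg'}\,\Pi_u(\{f,g\},S)\,\gamma_f\gamma_g\Lambda^2e^{-(2\Lambda+\kappa)(u'-u)} .
\end{equation}
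The kernel $\Lambda e^{-(2\Lambda+\kappa)|u-u'|}$ tends to $\delta(u-u')$, so
\begin{equation}
\lim_{\Lambda\to\infty}\frac{\|Q_SJ\|^2}{\Lambda}
=\sum_{(f,g)}\gamma_f\gamma_g\int_0^tdu\;d_{fg}(t-u)^2\,\Pi_u(\{f,g\},S).
\end{equation}
The operator $h_f^\Lambda$ is traceless and has support $\{f\}$, while every support in $J$ has at least two elements.
The two parts of Eq.~\eqref{eq:split} therefore contribute separately to Eq.~\eqref{eq:weight}.
Summing over $S$, dividing by Eq.~\eqref{eq:norm} and setting $s=t-u$ proves Eq.~\eqref{eq:eotoc}.

\section{Entanglement Growth}\label{sec:ent}

Let $|0\rangle$ be a fixed product state, and let $\mathcal S_X(t)$ be the von Neumann entropy of the sites $X$ in $V_t|0\rangle$.
We compare it with a classical process on integer functions $\mu=(\mu_X)$ of sets of sites.
The process starts from $\mu=0$.
Each term $e$, at rate $2\gamma_e$, applies the map
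\begin{equation}\label{eq:Phi}
(\Phi_e\mu)_X=\min\big\{\mu_{X\cup e}+|e\setminus X|,\ \mu_{X\setminus e}+|e\cap X|\big\}.
\end{equation}
In this section we prove that
\begin{equation}\label{eq:ent}
\boxed{\;\lim_{N\to\infty}\frac{\mathbb E\,\mathcal S_X(t)}{\log N}=\mathbb E\,\mu_X(t).\;}
\end{equation}

\subsection{Minimal cuts}

Read a positive word $w$ as a circuit acting on $|0\rangle$.
Each gate has one output wire per site, which ends at the next gate on that site or at the top of the circuit.
Label the top ends $1$ in $X$ and $0$ outside $X$, and label each gate $0$ or $1$.
The minimal cut $\mu_X(w)$ is the least possible number of output wires whose two ends have different labels.
It lies between $0$ and $|X|$, and $w|0\rangle$ has Schmidt rank at most $N^{\mu_X(w)}$ across $X$.
Minimizing over the label of the last gate gives $\mu(U_ew)=\Phi_e\mu(w)$.
Substitution in Eq.~\eqref{eq:Phi} shows that $\Phi_e^2=\Phi_e$.

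Split $\cH$ into the spans $\cH_\mu$ of words with a given function $\mu$.
By Eq.~\eqref{eq:inner}, left multiplication by $e^{-i\delta h_e}$ preserves $\cH_\mu$ if $\Phi_e\mu=\mu$.
Otherwise it sends $\psi\in\cH_\mu$ to $e^{-\gamma_e\delta}\psi$ plus a vector in $\cH_{\Phi_e\mu}$.
It is an isometry on the sum of the spaces with a common value of $\Phi_e\mu$.
Hence it moves exactly a fraction $1-e^{-2\gamma_e\delta}$ of the weight from $\mu$ to $\Phi_e\mu$.
Writing $V_t=\sum_wa_w\,w$ in $\cH$ and taking the Trotter limit, we get
\begin{equation}\label{eq:cutlaw}
\sum_{w:\ \mu_X(w)=j}|a_w|^2=\Prob\,[\,\mu_X(t)=j\,].
\end{equation}

\subsection{Entanglement spectrum}

We now return to finite $N$.
The ensemble is invariant under conjugation by on-site unitaries.
So $\mathbb E\langle0|O|0\rangle=\mathbb E\tr O$ for any $O$ built from the $U_e$ and $V_t$.
Appendix~\ref{app:purity} shows that the reduced density matrix $\rho_w$ of $w|0\rangle$ on $X$ satisfies
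\begin{equation}\label{eq:purity}
\mathbb E\operatorname{Tr}\rho_w^2\le C_w\,N^{-\mu_X(w)} .
\end{equation}

Fix a non-integer $r>0$.
Let $\nu_r(\psi)^2$ be the sum of the $\lfloor N^r\rfloor$ largest squared Schmidt coefficients of a vector $\psi$.
Then $\nu_r$ is a norm, and it is bounded by the Euclidean norm.

Keep finitely many words in $V_t$, omitting a total weight $\epsilon$.
As $N\to\infty$, the mean square error in $V_t|0\rangle$ tends to $\epsilon$.
The words kept with $\mu_X(w)<r$ sum to a vector of Schmidt rank $O(N^{\lfloor r\rfloor})$, on which $\nu_r$ equals the Euclidean norm for large $N$.
The mean square norm of this vector tends to the sum of its $|a_w|^2$.
For each word with $\mu_X(w)>r$, the Cauchy--Schwarz inequality gives
$\mathbb E\,\nu_r(w|0\rangle)^2\le(N^r\,\mathbb E\operatorname{Tr}\rho_w^2)^{1/2}\to0$.
Using the triangle inequality and then letting $\epsilon\to0$, we obtain from Eq.~\eqref{eq:cutlaw}
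\begin{equation}
\lim_{N\to\infty}\mathbb E\sum_{j\le N^r}\lambda_j=\Prob\,[\,\mu_X(t)<r\,],
\end{equation}
where $\lambda_1\ge\lambda_2\ge\dots$ are the squared Schmidt coefficients of $V_t|0\rangle$.

Integrating over $0<r<|X|$ shows that $\mathbb E\sum_j\lambda_j\log j/\log N\to\mathbb E\mu_X(t)$.
Finally,
\begin{equation}
0\le\mathcal S_X(t)-\sum_j\lambda_j\log j\le\log\sum_{j\le N^{|X|}}\frac1j=O(\log\log N).
\end{equation}
The first inequality follows from $\lambda_j\le1/j$, and the second from Jensen's inequality.
This proves Eq.~\eqref{eq:ent}.

\section{Late Time Asymptotics}\label{sec:late}

\subsection{General Case}

If the adjacency graph of the terms is connected, then $P_t(e,f)\to\gamma_e/\Gamma$.
Equation~\eqref{eq:main} gives
\begin{equation}
\lim_{t\to\infty}\avg{h_e(t)h_f}_p=\frac{\gamma_e\gamma_f}{\Gamma^2}\avg{H^2}_p .
\end{equation}
The non-relaxing part of $h_e$ is thus $\gamma_eH/\Gamma$.
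The rest relaxes at rates given by the nonzero eigenvalues of $-\cL$.
In general the decay is no longer fixed by $|\langle e^{iHt}\rangle|^2=e^{-2\Gamma t}$, which does not depend on the geometry.

\subsection{Example: the uniform chain}

Put one term on each bond of a chain, with $\gamma_e=\gamma$.
We let the length tend to infinity in the formulas already obtained.

\paragraph{Energy.}
The generator $\cL$ is $2\gamma$ times the discrete Laplacian, so $D=2\gamma$.
For bonds a distance $x$ apart,
\begin{equation}
\frac{\avg{h_x(t)h_0}_p}{\avg{h_0^2}_p}\longrightarrow e^{-4\gamma t}I_x(4\gamma t),
\end{equation}
where $I_x$ is the modified Bessel function.

\paragraph{Probes.}
For probes on the sites $0$ and $x$, the passage time is a sum of $|x|$ exponential times.
The OTOC \eqref{eq:probe} equals
\begin{equation}
e^{-4\gamma t}\sum_{n<|x|}\frac{(4\gamma t)^n}{n!}.
\end{equation}
The front moves at $v_B=4\gamma$ and has a Gaussian profile of width $\sqrt{4\gamma t}$.
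At fixed $x$ the OTOC decays exponentially.

\paragraph{Hydrodynamic tail.}
Let $e$ be a bond at the origin and fix $\epsilon>0$.
Uniformly for $|x|\le(1-\epsilon)v_Bt$,
\begin{equation}\label{eq:tail}
F_e(\{x\},t)\sim\frac1{\sqrt{8\pi D\,(t-|x|/v_B)}}\qquad(t\to\infty).
\end{equation}
To prove this, let $W(s)=\sum_fP_s(e,f)^2=e^{-8\gamma s}I_0(8\gamma s)\sim(8\pi Ds)^{-1/2}$.
The first line of Eq.~\eqref{eq:eotoc} is $W(t)-O(1/t)$.
By Eq.~\eqref{eq:gen}, the second line with the probability replaced by $1$ has integrand $-W'(s)$.

Put $t_*=t-|x|/v_B$ and $\delta=t^{2/3}$.
By Chernoff bounds, pairs $(f,g)$ farther than $\gamma\delta$ from the origin contribute $O(e^{-ct^{1/3}})$.
For the other pairs, $T$ lies within $\delta$ of $|x|/v_B$ except with probability $O(e^{-ct^{1/3}})$.
Up to such errors, times $s<t_*-\delta$ contribute nothing and times $t_*+\delta<s\le t$ contribute fully.
Hence
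\begin{equation}
W\big(\min\{t,t_*+\delta\}\big)-O(1/t)\le F_e(\{x\},t)\le W(t_*-\delta)+O(1/t).
\end{equation}
Since $t_*\ge\epsilon t$, Eq.~\eqref{eq:tail} follows.

\paragraph{Entanglement.}
Let $\mu_x$ denote the minimal cut for the half-line ending at site $x$.
Moving one site into or out of $X$ changes $\mu_X$ by at most $1$.
So only the bond $(x,x+1)$ affects $\mu_x$, and it acts by
$\mu_x\to1+\min\{\mu_{x-1},\mu_{x+1}\}$ at rate $2\gamma$.
This is the growth model of Ref.~\onlinecite{NRVH}.

The update is monotone and commutes with adding a constant.
The solution therefore stays within $1$ of the one started from $\dots,0,1,0,1,\dots$.
That solution is the height function of the totally asymmetric exclusion process with alternating initial data, and each jump raises it by $2$.
At unit rate, the mean number of jumps across a bond in this process is $t/4+o(t)$~\cite{Sep}.
So $\mathbb E\mu_x(t)=\gamma t+o(t)$.
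This gives $v_E=\gamma$ and completes Eq.~\eqref{eq:three}.

\section{Discussion}

The model is solvable because of Eq.~\eqref{eq:current}.
The energy current is a gradient plus a combination of outgoing words, and outgoing words never lose a letter.
What leaves the local energies therefore never returns to them, and the heat equation has no memory term.
The same fact makes operator growth a Markov process, although the Hamiltonian does not depend on time.

All of this rests on $e^{-ith_e}$ being analytic in $U_e$, which is special to the Cauchy law.
We prove nothing about Gaussian terms or terms with $h_e^2=1$.
The Cauchy tails also make the thermodynamics unusual.
By Eq.~\eqref{eq:main}, the microcanonical variance of one term of the uniform chain grows at least in proportion to its length.
Our heat equation concerns means and two-point functions, and is not a law of large numbers for the coarse-grained energy.

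Finally, the order of limits matters.
At finite $N$, adjacent initial letters are only approximately orthogonal, so Eq.~\eqref{eq:orth} has corrections.
We have not controlled how these accumulate at late times.

\appendix

\section{The large $N$ limit}\label{app:limit}

We show that the convergence of words extends to the operators used above.
At finite $N$ use the norm $(\mathbb E\tr O^\dagger O)^{1/2}$.
Averaging over the phase of $U_f$ sets $\zeta_f=0$ in $k(\zeta)$.
So the formula for $E_SV_t$ holds at every $N$, with $E_S$ the average over the $U_f$ with $f\notin S$.
The mean densities of states of $h_e$ and $H$ are then Cauchy at every $N$.

Continuous functions of a single $U_e$, such as $x_e^K$ and $h_e^\Lambda$, are uniform limits of polynomials in $U_e^{\pm1}$.
The same holds for the state $\rho$ of Eq.~\eqref{eq:profile}, as a function of several commuting unitaries.

To approximate $k$, clip each $h_e$ to $[-K,K]$.
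By the resolvent identity, this changes $k$ by an operator of norm at most $2$ and mean normalized rank $O(1/K)$.
The clipped filter is a limit of polynomials in the $U_e^{\pm1}$ in operator norm, uniformly in $N$.
A bounded continuous function of $H$, such as $V_t$, can first be given compact support at a small cost in $L^2$.
It is then a uniform limit of polynomials in $k$ and $k^\dagger$.
All these approximations keep operator norms bounded, and hold uniformly in $N$ and in $M$.
Hence $\mathbb E\tr$ of any product of these operators and of probes converges to its trace in $M$.

The only unbounded factors we need are the $y_e$, at most two in each trace.
We have $y_e-x_e^Kk=b_K(h_e)\,k$, where $|b_K|\le|m_e|$ and $b_K\to0$ pointwise.
Its squared norm is $\tau(|b_K|^2\operatorname{Re}\tilde k)$ at every $N$.
This tends to zero by Eq.~\eqref{eq:flat} and dominated convergence.
The Cauchy--Schwarz inequality completes the argument.

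\section{Purity of a positive word}\label{app:purity}

We prove Eq.~\eqref{eq:purity}, allowing the same unitary to occur many times in $w$.
The loop count follows Hastings' treatment of networks of identical Gaussian tensors~\cite{Hastings}.

The purity is a network made of two copies of the circuit and two conjugate copies.
Each copy is joined at the top to its own conjugate outside $X$, and to the other conjugate in $X$.
We average with the Weingarten formula~\cite{CS}.
If $U_e$ occurs $n_e$ times in the two copies, the formula sums over two bijections $\sigma_e,\sigma'_e$ from these gates to their conjugates.
The first joins output legs and the second joins input legs.
The weight is $O(N^{-|e|(n_e+\ell_e)})$, where $\ell_e$ is the number of transpositions needed to turn $\sigma'_e$ into $\sigma_e$.
Each closed loop of wires then gives a factor $N$, and each strand ending on $|0\rangle$ gives $1$.

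A transposition in $\sigma'_e$ changes the number of loops by at most $|e|$.
It is therefore enough to bound the terms with $\sigma'=\sigma$.
Their weight is $O(N^{-n})$, where $n=\sum_e|e|n_e$ is the number of output wires in the two unconjugated copies.
Every loop contains at least one of these $n$ wires.

In each copy, label a gate $0$ if $\sigma$ sends it to that copy's own conjugate, and $1$ otherwise.
A loop with exactly one of the $n$ wires closes through a single conjugate wire, so the two ends of that wire have the same label.
By the definition of the minimal cut, each copy has at least $\mu_X(w)$ wires for which this fails.
So at least $2\mu_X(w)$ of the $n$ wires lie on open strands or in loops containing two or more of them.
There are then at most $n-\mu_X(w)$ loops.
The number of terms depends only on $w$, and Eq.~\eqref{eq:purity} follows.

\end{document}
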